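# ALL DIRECTIONS ARE NOT ENOUGH: SHARP BARRIERS FOR TASK-LOCKED DIRECTIONAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-locked adaptation predicts a residual by mixing conditional densities, each symmetric about one direction. One weight vector serves every value of the task. Once the directions span the residual space, the components have no symmetry in common. We ask what such mixtures still cannot represent.

We allow every direction and every symmetric component. A barrier remains. It is zero whenever the angular density of the target has oscillation at most one, and this constant is sharp in every dimension $d\ge3$. For angular densities bounded by $\Lambda$, the largest barrier is $\log\Lambda-\log\log\Lambda+O(1)$ nats. Using no direction at all costs at most $\log\Lambda$.

Below the oscillation threshold we find the exact order of the error with $L$ prescribed directions. For Sobolev smoothness $r$, it is $L^{-2r/(d-1)}$ when $r\le(d-1)/2$ and $L^{-2r/(d-2)}$ when $r>(d-1)/2$. The exponent is discontinuous in $r$. Signed sums attain the faster rate at every smoothness, so the jump is a cost of positivity.

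## 1 INTRODUCTION

A correction along one direction can move a residual law and stretch it. It cannot distinguish two perpendicular directions. The obvious remedy is to mix corrections along many directions.

Anonymous (2026) take this route while holding the law of a scalar task fixed. Their dictionary C774 uses one direction in $\mathbb R^7$, and C28 uses 28. They bound the error of every mixture from below through the symmetry common to its components. That bound becomes zero when the directions span $\mathbb R^7$. They note that a finite dictionary may still have positive error.

We ask whether finiteness is the only obstruction left. Suppose each direction may carry any conditional density with the required symmetry. Does the error tend to zero as directions are added, and how fast?

Two constraints decide the answer. First, a direction receives the same mass at every task value. If the shape of the target turns as the task changes, each direction must spend its mass even when it is badly placed. This creates a barrier that no number of directions removes. Second, components are nonnegative. An oscillating correction needs a constant background, and the backgrounds together have mass at most one. This changes the rate at which the error falls.

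Our contributions are a sharp oscillation threshold for the first barrier, its largest value up to an additive constant, and matching rates in the number of directions at every smoothness, including the critical one. The proofs are in Appendix A.

## 2 A DIRECTIONAL HULL AND AN ANGULAR TARGET

The task $Z$ is real and has a fixed atomless law. The residual is $U\in\mathbb R^d$, with $d\ge3$. Put $m=d-1$. Write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $\sigma$ for its uniform probability measure. For $v\in\mathbb S$, let $G_v=\{Q\in O(d):Qv=v\}$.

For a finite set $V\subset\mathbb S$, the *directional hull* $\mathcal C_V$ consists of the conditional densities

$$h(u\mid z)=\sum_{v\in V}w_v\,h_v(u\mid z). \tag{1}$$

Here $w$ is a probability vector and $h_v$ is any $G_v$-invariant conditional density. With the appropriate $V$, this class contains the convex hulls of C774 and C28. Define

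$$A(h)=\mathbb E_Z\,\mathrm{KL}(P_{U|Z}\|h),\qquad B_V=\inf_{h\in\mathcal C_V}A(h),\qquad B_\infty=\inf_{V\text{ finite}}B_V .$$

For one direction, $B_V$ is the symmetry barrier of Anonymous (2026). In general it bounds the risk of every estimator with values in $\mathcal C_V$, at every label budget.

We call a target *angular* if $\|U\|$ and $U/\|U\|$ are independent given $Z$ and have conditional densities. Write $f_z$ for the density of $U/\|U\|$ relative to $\sigma$. The radius then plays no role. Projecting (1) to $\mathbb S$ cannot increase its risk, and multiplying an angular mixture by the true radial law preserves its risk. We may therefore work on $\mathbb S$, with

$$A(h)=\mathbb E_Z\int f_Z\log(f_Z/h_Z)\,d\sigma .$$

There, a $G_v$-invariant function is *zonal about $v$*: it depends only on $v\cdot x$. Targets are angular except in Proposition 2.

Write $\operatorname{osc}f=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. Let $s^{(l)}$ be the component of $s$ in the space $\mathcal H_l$ of spherical harmonics of degree $l$. Set

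$$\Pi_ks=\sum_{l\le k}s^{(l)},\qquad \|s\|_{H^r}^2=\sum_l(1+l)^{2r}\|s^{(l)}\|_2^2 .$$

## 3 CORRECTIONS UNDER A FIXED WEIGHT BUDGET

### 3.1 The price of a correction

Each direction must reserve the largest mass it will need at any task value. It can spread the unused part uniformly.

**Lemma 1 (Weight budget).** *Let $\eta>0$. Let $g_{v,z}\ge0$ be jointly measurable and zonal about $v\in V$, with $\sum_v\sup_z\int g_{v,z}\,d\sigma\le1-\eta$. Then*

$$B_V\le\eta^{-1}\sup_z\inf_{c\in\mathbb R}\Big\|f_z-c-\sum_vg_{v,z}\Big\|_2^2 .$$

We spend this budget on two kinds of correction.

### 3.2 Local corrections

A local correction places mass near its own axis. Resolving degree $k$ takes order $k^m$ axes. The total price is close to the oscillation of the target.

**Lemma 2 (Local corrections).** *Let $\alpha,\eta>0$. For each $k\ge1$ there are a set $V$ with $|V|\le Ck^m$ and densities $K_v$, zonal about $v\in V$, with the following property. If $\operatorname{osc}f\le\alpha$, there are $a_v\in[0,\alpha+2\eta]$ and $c\in\mathbb R$, measurable in $f$, such that*

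$$\Big\|f-c-\frac1{|V|}\sum_va_vK_v\Big\|_2\le C\|f-\Pi_kf\|_2 .$$

*The constant depends only on $d,\alpha,\eta$.*

### 3.3 Wave corrections

A wave correction oscillates across the whole sphere. Order $k^{m-1}$ axes then suffice. Making the correction nonnegative costs at most twice its supremum norm.

**Lemma 3 (Wave corrections).** *Let $r>0$ and $r'>m/2$. For each $k\ge1$ there are a set $V$ with $|V|\le Ck^{m-1}$ and bounded linear maps $T_v$, from $L^2(\sigma)$ to continuous functions zonal about $v$, such that*

$$\Big\|s-\sum_vT_vs\Big\|_2\le Ck^{-r}\|s\|_{H^r},\qquad \sum_v\|T_vs\|_\infty\le C\|s\|_{H^{r'}} . \tag{2}$$

*The constant depends only on $d,r,r'$.*

The first bound has the known exponent for signed approximation. The second lets us convert the signed sum into a mixture.

## 4 REPRESENTATION LIMITS

### 4.1 A barrier that survives every direction

**Theorem 1 (Oscillation threshold).**

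*(a) If $\operatorname{osc}f_z\le1$ for all $z$, then $B_\infty=0$.*

*(b) For every $\alpha>1$ there is a target with $0<f_z\le\alpha$ and $B_\infty>0$. Each $f_z$ is smooth, and $z\mapsto f_z$ is a step function.*

The target in (b) nearly vanishes on a thin equatorial band that turns with the task. An axis on the equator cannot keep its mass out of the band, because all its orbits meet the equator. As the band turns, every axis is sometimes close to that position.

### 4.2 How large the barrier can be

A radial model uses no direction. Its best risk is $\mathbb E\int f_Z\log f_Z\,d\sigma$, whose largest value over $f_z\le\Lambda$ is $\log\Lambda$.

**Theorem 2 (Largest barrier).** *For $\Lambda\ge3$,*

$$\sup_{f_z\le\Lambda}B_\infty=\log\Lambda-\log\log\Lambda+O_d(1).$$

In the worst case, all directions together remove a vanishing fraction of the radial error. The lower bound comes from a density with large entropy and a small spherical maximal function.

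### 4.3 The number of directions

For $\alpha,R,r>0$, let $\mathcal F$ contain the targets with $\operatorname{osc}f_z\le\alpha$ for all $z$ and

$$\sup_z\|f_z-1\|_{H^r}+\sup_{z_1<\dots<z_n}\sum_{i<n}\|f_{z_{i+1}}-f_{z_i}\|_{H^r}\le R. \tag{3}$$

The second term is the total variation along the task. As in Anonymous (2026), the directions are fixed before the target is seen. The best guarantee from $L$ directions is

$$\mathcal E_L=\inf_{|V|\le L}\ \sup_{f\in\mathcal F}B_V .$$

By Theorem 1(b), $\mathcal E_L$ does not tend to zero when $\alpha>1$ and $R$ is large enough. Below the threshold we obtain its exact order.

**Theorem 3 (A jump in the exponent).** *Let $0<\alpha<1$ and $R,r>0$. With constants depending only on $d,\alpha,R,r$,*

$$\mathcal E_L\asymp\begin{cases}L^{-2r/m},&r\le m/2,\\[2pt] L^{-2r/(m-1)},&r>m/2.\end{cases}$$

*The same rates hold for the subclass of targets that do not depend on $z$.*

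The exponent rises to $1$ and then jumps past $m/(m-1)$. This happens however small $\alpha$ and $R$ are.

The mechanism is local. Any $L$ axes leave gaps of radius about $L^{-1/m}$. Near the center of a gap, all available orbits look like hyperplanes. We construct a small perturbation of the constant density that no nonnegative superposition of hyperplanes can approximate. Shrinking it into a gap keeps its $H^r$ norm bounded exactly when $r\le m/2$.

## 5 CONSEQUENCES FOR TASK-LOCKED ADAPTATION

### 5.1 Task-dependent weights

Preserving the task law requires only that $h(\cdot\mid z)$ integrate to one. Weights $w_v(z)$ also meet this requirement.

**Proposition 1 (Task-dependent weights).** *If the weights in (1) may depend on $z$, the infimum of the risk over all finite $V$ is zero for every bounded angular target. The rates in Theorem 3 are unchanged.*

Thus the barrier in Theorems 1 and 2 can be removed without moving the task marginal. The jump in the exponent remains.

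### 5.2 A Gaussian target

The barrier also occurs in the Gaussian model of Anonymous (2026, Section 4.2).

**Proposition 2 (Gaussian rigidity).** *Let $Z\sim N(0,1)$ and $U\mid Z\sim N(Zc,\Sigma)$, with $c\ne0$ and $\Sigma$ positive definite. Then $B_\infty=0$ if and only if $\Sigma=aI+bcc^\top$ for some scalars $a,b$.*

All directions together reach such a target only when one direction already does.

### 5.3 Seven residual coordinates

For $d=7$, the rate is $L^{-r/3}$ up to $r=3$ and $L^{-2r/5}$ beyond it. An error of $\varepsilon$ nats requires order $\varepsilon^{-1}$ directions at $r=3$. For every $r>3$, it requires only $O(\varepsilon^{-5/6})$.

## 6 RELATED WORK

**Directional dictionaries.** Anonymous (2026) introduce the construction and the barrier from a common symmetry. Our lower bounds apply when there is no common symmetry, and they allow arbitrary component shapes.

**Ridge approximation.** Maiorov (1999) determined the Sobolev rate for signed sums of ridge functions on a ball. Geuchen et al. (2024) extend it to multivariate ridge functions. Lin, Cao and Xu (2011) obtain the corresponding exponent on the sphere, which is $2r/(m-1)$ for squared error. These rates have no transition in $r$. Theorem 3 identifies when the exponent survives positivity and what replaces it otherwise. Lemma 3 uses the Fourier $\ell^1$ viewpoint of Barron (1993) and linogram sampling (Edholm & Herman, 1987).

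**Mixtures of conditional densities.** Norets (2010) proves KL approximation by normal mixtures with covariate-dependent weights. For scalar responses he also shows that constant weights suffice for large classes when the means are flexible. Our components are arbitrary functions of the covariate, but their axes cannot move, and constant weights then fail. Deconvolving and then truncating, as in Lemma 2, follows Kruijer, Rousseau and van der Vaart (2010).

**Radon transforms and maximal functions.** Koldobsky, Roysdon and Zvavitch (2023) study nonnegative superpositions of hyperplanes under the name intersection functions. Separation by a function with nonnegative Radon transform belongs to that line of work. We need a counterexample that is small in the critical Sobolev norm. The spherical maximal function is due to Stein (1976). The upper bound in Theorem 2 adapts the stopping argument of Stein (1969), and the lower bound uses a Riesz-type product.

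## 7 CONCLUSION

Spanning the residual space does not make a directional mixture universal, and neither does using every direction. A single weight vector guarantees approximation up to oscillation one. Below that threshold, positivity determines how many directions are needed, and the answer changes abruptly at smoothness $(d-1)/2$. For targets whose orientation varies with the task, the weights should be allowed to vary with it.

## A PROOFS

After the common tools in A.1, the following groups are independent.

- **All directions.** A.2 and A.3 prove Theorems 1 and 2. A.9 treats the Gaussian target.
- **Upper rates.** A.4 and A.5 construct the two corrections, and A.6 combines them.
- **Lower rates.** A.7 constructs the Euclidean obstruction, and A.8 transfers it to the sphere.

A.10 records the scope of the results. Integrals over $\mathbb S$ are against $\sigma$. Constants $c,C>0$ may change between lines and never depend on $k$, $L$ or $\Lambda$.

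### A.1 Common tools

We use three standard facts.

**(F1)** For each $n\ge1$ there is an *$n$-design* $W\subset\mathbb S$ with $|W|\asymp n^m$ and pairwise distances at least $c/n$. That is, averaging over $W$ integrates all polynomials of degree at most $n$ exactly (Bondarenko et al., 2015, Theorem 1).

**(F2)** Fix a smooth $\vartheta:[0,\infty)\to[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. The maps $s\mapsto\sum_l\vartheta(l/k)s^{(l)}$ are bounded on $L^\infty$, uniformly in $k$ (Dai & Xu, 2013, Section 2.6).

**(F3)** A polynomial $p$ of degree $n$ on $\mathbb S$ is $n\|p\|_\infty$-Lipschitz in geodesic distance. The reproducing kernel $\mathcal K_l(v\cdot x)$ of $\mathcal H_l$ is bounded by $\dim\mathcal H_l\asymp(1+l)^{m-1}$.

For densities $f,h$ on any space and a bounded $T\ge0$, Jensen's inequality gives

$$\mathrm{KL}(f\|h)\ge\int f\log T-\log\int hT. \tag{4}$$

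**Proof of Lemma 1.** Choose a probability vector with $w_v>\sup_z\int g_{v,z}$. Then $h_{v,z}=1+(g_{v,z}-\int g_{v,z})/w_v$ is a zonal density. The mixture satisfies

$$h_z=1+\sum_v\Big(g_{v,z}-\int g_{v,z}\Big)\ge\eta .$$

Since $f_z-h_z$ has mean zero, its squared norm equals the infimum over $c$ in the lemma. Finally, $\mathrm{KL}(f_z\|h_z)\le\int(f_z-h_z)^2/h_z$. □

**Continuous mixtures.** Let $\overline{\mathcal C}$ be the closure of $\bigcup_V\mathcal C_V$ in $L^1(P_Z\otimes\sigma)$. For a bounded target,

$$B_\infty\le A(h)\qquad\text{for all }h\in\overline{\mathcal C}. \tag{5}$$

Indeed, take finite mixtures $h^n\to h$ almost everywhere. Each $(1-\eta)h^n+\eta$ is again a finite mixture, and its KL integrand is bounded above. The reverse Fatou lemma gives $B_\infty\le A(h)-\log(1-\eta)$. Let $\eta\to0$.

The set $\overline{\mathcal C}$ contains $\int h_{v,z}\,d\sigma(v)$ for every jointly measurable family of densities zonal about $v$. To see this, average over independent uniform axes. The strong law and Fubini's theorem give almost everywhere convergence for almost every sample. Scheffé's lemma gives convergence in $L^1$.

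**Orbit means.** For continuous $\psi$ and $0\le\theta\le\pi$, let $S_\theta\psi(v)$ be the mean of $\psi$ on the orbit $\{x:x\cdot v=\cos\theta\}$. It is jointly continuous in $(v,\theta)$, so

$$M\psi(v)=\max_\theta S_\theta\psi(v)$$

is continuous. Every density $h$ zonal about $v$ satisfies $\int\psi h\le M\psi(v)$.

**Lemma 4 (Rotation with the task).** *For continuous $\psi$ and $\eta>0$, there is a step function $z\mapsto Q_z\in O(d)$ such that, for all $V$ and all $h\in\mathcal C_V$,*

$$\mathbb E_Z\int\psi(Q_Zx)\,h_Z(x)\,d\sigma(x)\le\int M\psi+\eta .$$

*Proof.* The left side is at most $\sup_v\mathbb E\,M\psi(Q_Zv)$, because the weights do not depend on $z$. For Haar-distributed $Q$, we have $\mathbb E\,M\psi(Qv)=\int M\psi$ for every $v$. Partition $O(d)$ into finitely many sets of small diameter and choose a point in each. Assign that point to an interval of task values whose probability is the Haar measure of the set. Uniform continuity of $M\psi$ finishes the proof. □

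### A.2 The oscillation threshold

**Proof of Theorem 1(a).** Put $a_z=f_z-\operatorname{ess\,inf}f_z$, which we may take in $[0,1]$. Let $k_t(v,\cdot)$ be the uniform density on the cap of radius $t$ about $v$. Then

$$h_{v,z}=a_z(v)k_t(v,\cdot)+1-a_z(v)$$

is a zonal density. Its average over $v$ is $\int f_z(v)k_t(v,\cdot)\,d\sigma(v)$. This converges to $f$ in $L^1(P_Z\otimes\sigma)$ as $t\to0$. Hence $f\in\overline{\mathcal C}$, and (5) applies. □

**Proof of Theorem 1(b).** Choose $\tau\in(0,1)$ with $\sigma(|x_d|\le\tau)<1-1/\alpha$. Put $\psi(x)=-(\tau-|x_d|)_+$, so that $M\psi\le0$.

Suppose $v_d=0$. Since $d\ge3$, there is a unit vector $e\perp v$ with $e_d=0$. Each orbit of $v$ contains a point $v\cos\theta+e\sin\theta$, where $\psi<0$. Thus $S_\theta\psi(v)<0$ for all $\theta$, and $M\psi(v)<0$. By continuity, $\int M\psi=-3\eta$ for some $\eta>0$.

There is a smooth density bounded by $\alpha$ that vanishes on the band $|x_d|\le\tau$. Mixing in a little of the uniform density gives a smooth density $0<f\le\alpha$ with $\int f\psi>-\eta$. Take $Q_z$ from Lemma 4 and set $f_z=f\circ Q_z$.

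The function $\psi(Q_zx)\in[-1,0]$ has mean above $-\eta$ under the target and at most $-2\eta$ under every mixture. Pinsker's inequality gives $B_\infty\ge2\eta^2$. □

**Proof of Proposition 1.** Partition $\mathbb S$ into small cells $I_j$ and choose $v_j\in I_j$. Use weights $w_j(z)=\int_{I_j}f_z$ and components $k_t(v_j,\cdot)$. Refine the partition and then let $t\to0$. The mixtures converge to $f$ in $L^1$, and the proof of (5) applies. The lower bounds in A.8 hold at each $z$ separately, so they cover these weights too. □

### A.3 The largest barrier

**Upper bound.** Project the dyadic subdivisions of the faces of $[-1,1]^d$ radially onto $\mathbb S$. Add $\mathbb S$ as the top cell. There is $C_0=C_0(d)\ge1$ such that the parent of a cell $I$, and any cap of radius $\operatorname{diam}I$, have measure at most $C_0\sigma(I)$. Put $b=2C_0$.

Fix $z$. Let $\mathcal I_0=\{\mathbb S\}$. For $i\ge1$, let $\mathcal I_i$ consist of the maximal cells on which the average of $f_z$ exceeds $b^i$. Write $E_i$ for the union of $\mathcal I_i$. These sets decrease and are eventually empty. By maximality, the average on $I\in\mathcal I_i$ is at most $C_0b^i$. Therefore

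$$\sigma(I\cap E_{i+1})\le b^{-i-1}\int_If_z\le\tfrac12\sigma(I).$$

The sets $I\setminus E_{i+1}$, for $i\ge0$ and $I\in\mathcal I_i$, partition $\mathbb S$. For $v$ in such a set, let $h_{v,z}$ be uniform on the cap of radius $\operatorname{diam}I$ about $v$. This cap contains $I$. Hence, almost everywhere,

$$h_z:=\int h_{v,z}\,d\sigma(v)\ge\frac1{2C_0}\sum_{i\ge0}\mathbf 1_{E_i}\ge c\,(1+\log_+f_z).$$

The last step uses $\{f_z>b^i\}\subset E_i$, which holds up to a null set by dyadic differentiation. The construction depends on countably many cell averages, so it is measurable in $z$. Since $t/(1+\log_+t)$ is increasing, (5) gives

$$B_\infty\le\log\frac{\Lambda}{c(1+\log\Lambda)} .$$

**Lower bound.** Let $p(x)=\sum_{i=1}^dx_i^{\,i}$. On any circle, each coordinate is a trigonometric polynomial of degree at most one. If $i$ is the largest index of a nonconstant coordinate, then $p$ has degree exactly $i$ on that circle. Thus $p$ is nonconstant on every orbit with $0<\theta<\pi$.

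For continuous $g$, continuous $1$-periodic $F$ and $\delta>0$, we claim that

$$S_\theta[gF(\lambda p)](v)\longrightarrow S_\theta g(v)\int_0^1F\qquad(\lambda\to\infty), \tag{6}$$

uniformly in $v$ and $\theta\in[\delta,\pi-\delta]$.

By uniform approximation, it suffices to take $g$ smooth and $F(t)=e^{2\pi ilt}$ with $l\ne0$. A fixed orbit is connected, and $p$ is analytic and nonconstant on it. Its critical set there is therefore compact and null. Remove a neighborhood of arbitrarily small measure with a smooth cutoff. Integration by parts bounds the remainder by $O(1/\lambda)$. Nearby orbits can be parametrized smoothly by the same sphere, and the same cutoff works for them. Compactness proves (6).

Fix $n\ge1$. Choose a continuous $1$-periodic $\rho$ with

$$0\le\rho\le2,\qquad \int_0^1\rho=1,\qquad \int_0^1\rho\log\rho\ge\log2-1/n .$$

Given a continuous density $\varphi$, let $\varphi_\lambda$ be the density proportional to $\varphi\,\rho(\lambda p)$. Integrating (6) over $v$ shows that the normalizer tends to one and that

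$$\int\varphi_\lambda\log\varphi_\lambda\longrightarrow\int\varphi\log\varphi+\int_0^1\rho\log\rho .$$

For orbits within $\delta$ of $\pm v$, use $\rho\le2$. For the others, use (6). Letting $\delta\to0$ gives

$$\limsup_{\lambda\to\infty}M\varphi_\lambda(v)\le M\varphi(v)+2\varphi(v)+2\varphi(-v).$$

These functions are uniformly bounded, so $\limsup\int M\varphi_\lambda\le\int M\varphi+4$.

Start from $\varphi=1$ and repeat this step $n$ times, each time with $\lambda$ large enough. We obtain a continuous density $f$ with

$$f\le2^{n+1},\qquad\int f\log f\ge n\log2-2,\qquad\int Mf\le4n+2 .$$

Apply Lemma 4 with $\psi=f$ and $\eta=1$, and set $f_z=f\circ Q_z$. Inequality (4) on the joint space, with $T=f(Q_zx)$, yields

$$B_\infty\ge n\log2-2-\log(4n+3).$$

For $\Lambda\ge4$, choose $n$ with $2^{n+1}\le\Lambda<2^{n+2}$. Smaller $\Lambda$ are absorbed in the constant. This proves Theorem 2. □

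### A.4 Local corrections

**Proof of Lemma 2.** Put $g=f-\operatorname{ess\,inf}f+\eta$, with values in $[\eta,\alpha+\eta]$. Let $p$ be its image under the map in (F2). Then $p$ has degree at most $2k$, and

$$\|p\|_\infty\le C,\qquad\|p-g\|_2\le\|f-\Pi_kf\|_2 .$$

Let $K_v(x)$ be the density proportional to $[\sin(n\theta/2)/\sin(\theta/2)]^{2m+2}$, where $\cos\theta=v\cdot x$. It is a polynomial of degree at most $(m+1)n$. Before normalization its integral has order $n^{m+2}$, and its first moment in $\theta$ is $O(n^{m+1})$. Thus $\int\theta K_v\le C/n$.

Convolution $K$ with this kernel preserves polynomials of degree at most $2k$. On that space, (F3) gives $\|K-I\|_{\infty\to\infty}\le Ck/n$. Take $n$ to be a large fixed multiple of $k$. A Neumann series gives a polynomial $q$ of degree at most $2k$ with $Kq=p$ and $\|q-p\|_\infty\le\eta/4$.

Let $V$ be a design from (F1) of degree $2k+(m+1)n$. Then

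$$p=\frac1{|V|}\sum_vq(v)K_v,\qquad 1=\frac1{|V|}\sum_vK_v .$$

Let $a_v$ be the point of $[0,\alpha+2\eta]$ nearest to $q(v)$. Let $N$ count the nodes with $a_v\ne q(v)$. Jensen's inequality gives

$$\Big\|p-\frac1{|V|}\sum_va_vK_v\Big\|_2^2\le\frac1{|V|}\sum_v|q(v)-a_v|^2\le CNk^{-m}.$$

At each of these nodes, $p(v)$ is at distance at least $3\eta/4$ from $[\eta,\alpha+\eta]$. By (F3), $|p-g|\ge\eta/2$ on a cap of radius $c/k$ about $v$. For small $c$ these caps are disjoint. Hence $Nk^{-m}\le C\|p-g\|_2^2$. The triangle inequality finishes the proof. □

### A.5 Wave corrections

**Proof of Lemma 3.** We construct complex zonal functions and take real parts at the end. Fourier transforms use the kernel $e^{-2\pi i\xi\cdot x}$.

**Localization.** Use a fixed smooth partition of unity by small caps. After a rotation, each piece of $s$ has the form

$$F(x')\chi(x_d),\qquad x=(x',x_d)\in\mathbb S .$$

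Here $\chi\in C_c^\infty((0,2))$ equals one on $[1/2,1]$. The function $F$ is supported in $|x'|\le1/4$ and depends linearly on $s$. Its Sobolev norms on $\mathbb R^m$ are bounded by constant multiples of those of $s$. It suffices to treat one piece.

Choose a smooth frequency partition

$$1=\phi_0(\xi)+\sum_{N=1,2,4,\dots}\ \sum_{i=1}^m\phi_i(\xi/N).$$

The function $\phi_0$ has compact support. For $i\ge1$, $\phi_i$ is supported in $\{|\xi|\le1/4,\ |\xi_i|\ge c\}$.

**A bound on the sphere.** Fix an integer $J>\max(m+r,2mr)$. For $|t|\le1$, suppose $\widehat E_t(\xi)=e_t(\xi/N)$, where $e_t$ is supported in $c\le|\xi|\le1/4$ and has derivatives through order $J$ bounded by $\beta$. Then

$$\|(F*E_{x_d})(x')\|_{L^2(\sigma)}\le C\beta N^{-r}\|F\|_{H^r}. \tag{7}$$

To prove this, note that $|E_t|\le C\beta\Phi$, where $\Phi(x')=N^m(1+N|x'|)^{-J}$. For $|x'|\ge1/2$, the support of $F$ gives the pointwise bound $C\beta N^{m-J}\|F\|_2$. For $|x'|<1/2$, both sheets of the sphere have bounded density relative to $dx'$. Replace $F$ by its part $F^>$ with frequencies $|\xi|\ge cN$. The convolution is unchanged and is bounded by $C\beta\,|F^>|*\Phi$. Young's inequality proves (7).

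By (7), discarding all pieces with $N>k$ costs at most $Ck^{-r}\|F\|_{H^r}$.

**The low-frequency piece.** The piece defined by $\phi_0$ is a smooth function $g$ on $\mathbb S$, with $\|g^{(l)}\|_\infty\le C_j(1+l)^{-j}\|F\|_2$ for every $j$. Put $n=\lceil k^{(m-1)/m}\rceil$ and take a $2n$-design $W$ of size $O(k^{m-1})$. Then

$$\Pi_ng(x)=\frac1{|W|}\sum_{v\in W}\sum_{l\le n}g^{(l)}(v)\,\mathcal K_l(v\cdot x).$$

Rapid decay and (F3) give both bounds in (2) for this piece.

**Directions at one scale.** Fix $N\le k$. By symmetry take $i=1$, and put $\widehat F_N=\widehat F\,\phi_1(\cdot/N)$. Write $x=(x_1,y,x_d)$ with $y\in\mathbb R^{m-1}$. Set

$$D=\lceil(k/N)^{1/(2m)}\rceil,\qquad\mu=\lambda/N,\qquad\delta=\lambda/(ND).$$

For $a\in\mathbb Z^{m-1}$ and integers $|b|\le D$, define

$$g_{a,b}(x)=\int_{\mathbb R}|\delta|^{m-1}\widehat F_N(\lambda,\delta a)\;|\mu|\,\widehat\chi(\mu b)\;e^{2\pi i(\lambda x_1+\delta a\cdot y+\mu bx_d)}\,d\lambda .$$

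This function is zonal about the direction of $(1,a/(ND),b/N)$. On the support of the integrand, $c\le|\mu|\le1/4$ and $|a|\le CND$. The number of directions is therefore at most

$$CN^{m-1}D^m\le Ck^{1/2}N^{m-3/2}.$$

Since $m\ge2$, the sum over dyadic $N\le k$ is $O(k^{m-1})$.

**Supremum norms.** The support of $F$ in $y$ fits in a cube of side $1/|\delta|\ge4$. Parseval's identity on that cube gives

$$\sum_a|\delta|^{m-1}|\widehat F(\lambda,\delta a)|^2=\|\widehat F(\lambda,\cdot)\|_2^2 .$$

At most $(CN/|\delta|)^{m-1}$ values of $a$ contribute to $\widehat F_N$. Also $\sum_b|\mu\widehat\chi(\mu b)|\le C$. Cauchy–Schwarz, first in $a$ and then in $\lambda$, yields

$$\sum_{a,b}\|g_{a,b}\|_\infty\le CN^{(m-1)/2}\int_{cN\le|\lambda|\le N}\|\widehat F(\lambda,\cdot)\|_2\,d\lambda\le CN^{m/2-r'}\|F\|_{H^{r'}} .$$

This is summable over dyadic $N$ because $r'>m/2$. It proves the second bound in (2). The same estimate with $r'=0$ shows that each $T_v$ is bounded on $L^2$.

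**Approximation error.** For $|x_d|\le1$, Poisson summation and the support of $\chi$ give

$$\sum_{|b|\le D}|\mu|\,\widehat\chi(\mu b)e^{2\pi i\mu bx_d}=\chi(x_d)+e(\mu,x_d),$$

where $-e$ is the sum over $|b|>D$. Since $\widehat\chi$ is a Schwartz function, $e$ and its first $J$ derivatives in $\mu$ are $O(D^{-J})$ on $c\le|\mu|\le1/4$.

Let a tilde denote the Fourier transform in $x_1$ only. Poisson summation in $a$ gives

$$\sum_{a,b}g_{a,b}(x)=\sum_{j\in\mathbb Z^{m-1}}\int\widetilde F_N(\lambda,y+j/\delta)\,[\chi(x_d)+e(\mu,x_d)]\,e^{2\pi i\lambda x_1}\,d\lambda .$$

The term $j=0$ is $F_N(x')\chi(x_d)$ plus an error covered by (7), with $e_t(\xi)=\phi_1(\xi)e(\xi_1,t)$ and $\beta=CD^{-J}$.

For the other terms, $\widetilde F_N(\lambda,\cdot)$ is the convolution of $\widetilde F(\lambda,\cdot)$ with a kernel bounded by $CN^{m-1}(1+N|y|)^{-J}$. When $|y|\le1$ and $j\ne0$, the point $y+j/\delta$ is at distance at least $D|j|$ from the support of $\widetilde F(\lambda,\cdot)$. These terms total at most $CN^m(ND)^{-J}\|F\|_2$, uniformly on $\mathbb S$.

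The error at scale $N$ is thus at most

$$CD^{-J}N^{-r}\|F\|_{H^r}\le Ck^{-r}(N/k)^{J/(2m)-r}\|F\|_{H^r}.$$

Summing over dyadic $N\le k$ proves the first bound in (2). □

### A.6 Upper bounds in Theorem 3

Put $\eta=(1-\alpha)/5$. Bounded $L$ is covered by the uniform density, so we take $L$ large.

For any $r$, apply Lemma 2 to each $f_z$. The corrections $a_vK_v/|V|$ use a budget of at most $\alpha+2\eta$, and their $L^2$ error is at most $CRk^{-r}$. Lemma 1 with $k\asymp L^{1/m}$ gives $\mathcal E_L\le CL^{-2r/m}$.

Now let $r>m/2$ and fix $r'\in(m/2,r)$. Put $s_z=f_z-\Pi_{k_0}f_z$ and take $T_v$ from Lemma 3. Given one task value $z_v$ for each axis, list the distinct values as $z_1<\dots<z_n$. Then

$$\|T_vs_{z_v}\|_\infty\le\|T_vs_{z_1}\|_\infty+\sum_{i<n}\|T_v(s_{z_{i+1}}-s_{z_i})\|_\infty .$$

Sum over $v$, use (2) and (3), and take the supremum over the values $z_v$. This gives

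$$\sum_v\sup_z\|T_vs_z\|_\infty\le CRk_0^{r'-r}.$$

Sobolev embedding gives a bound of the same form for $\sup_z\|s_z\|_\infty$. Fix $k_0$, independently of $k$, so that both are at most $\eta/2$.

The nonnegative corrections $T_vs_z+\|T_vs_z\|_\infty$ use a budget of at most $\eta$. The polynomial $\Pi_{k_0}f_z$ has oscillation at most $\alpha+\eta$. Lemma 2 at degree $k_0$ represents it exactly, up to a constant, with a fixed set of axes and budget $\alpha+3\eta$. The total budget is at most $1-\eta$.

Lemma 1 now gives $B_V\le Ck^{-2r}$ with $|V|\le Ck^{m-1}$. Take $k\asymp L^{1/(m-1)}$. □

### A.7 An obstruction at critical smoothness

**Lemma 5.** *For every $\eta>0$ there are $\rho_0>0$ and smooth functions $s,\psi$, compactly supported in $\{y\in\mathbb R^m:|y|<3\}$, such that:*

1. *$\int s=0$, $\|s\|_\infty\le\eta$ and $\int|\xi|^m|\widehat s(\xi)|^2d\xi\le\eta^2$;*
2. *$\psi$ has nonnegative integral over every hyperplane and every sphere of radius at least $\rho_0$;*
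3. *$\int(1+s)\psi<0$.*

*Proof.* Let $\gamma$ be a smooth radial probability density supported in the unit ball. For a large integer $n$, put $\tau=2^{-n-1}$ and $\gamma_\tau=\tau^{-m}\gamma(\cdot/\tau)$. Let $\Gamma$ be the radial fundamental solution of $\Delta\Gamma=\delta_0$. By Newton's theorem,

$$u=\Gamma*(\gamma_\tau-\gamma)$$

is supported in the unit ball. Fix a smooth radial $\zeta\ge0$, supported in $|y|<3$ and equal to one on $|y|\le2$. Define

$$\psi=\partial_1\partial_2u+\gamma_\tau+\gamma+\zeta .$$

Write $\mathcal Rg(t)$ for the integral of $g$ over the hyperplane $\{y\cdot\nu=t\}$, where $|\nu|=1$. Then $\mathcal R(\partial_1\partial_2u)=\nu_1\nu_2(\mathcal Ru)''=\nu_1\nu_2\mathcal R(\Delta u)$. Hence

$$\mathcal R\psi=(1+\nu_1\nu_2)\mathcal R\gamma_\tau+(1-\nu_1\nu_2)\mathcal R\gamma+\mathcal R\zeta\ge\mathcal R\zeta .$$

This is nonnegative, and it is positive for hyperplanes meeting the closed unit ball. A sphere with negative integral must meet that ball. If such spheres had radii tending to infinity, a subsequence would converge smoothly on $|y|\le3$ to a hyperplane meeting the ball. That contradicts positivity and proves property 2.

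Let $s_0(y)=y_1y_2\beta(|y|)$, with $\beta\ge0$ smooth, nonzero and supported in $(1/2,1)$. Put

$$s(y)=n^{-3/4}\sum_{j=1}^ns_0(2^jy).$$

The summands have disjoint supports, so $\|s\|_\infty=O(n^{-3/4})$. The form $\int|\xi|^m\widehat f\,\overline{\widehat g}$ is invariant under a common dilation. Its value on summands $j$ and $j+l$ has modulus at most

$$2^{-lm}\|\widehat s_0\|_\infty\int|\xi|^m|\widehat s_0| .$$

Thus $\int|\xi|^m|\widehat s|^2=O(n^{-1/2})$. Also $s$ is odd in $y_1$, so it integrates to zero against every radial function. This proves property 1 for large $n$.

On the support of $s$ we have $\Gamma*\gamma_\tau=\Gamma$, and

$$\partial_1\partial_2\Gamma=-c_m\,y_1y_2|y|^{-m-2},\qquad c_m>0 .$$

By homogeneity, every $s_0(2^j\cdot)$ has the same negative integral against this function. The function $\partial_1\partial_2(\Gamma*\gamma)$ is bounded and independent of $n$. Therefore $\int s\psi=-cn^{1/4}+O(1)$. Since $\int\psi=2+\int\zeta$ does not depend on $n$, property 3 holds for large $n$. □

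### A.8 Lower bounds in Theorem 3

Both targets below are independent of $z$. Since $\mathcal E_L$ is nonincreasing, it suffices to treat large $L$. Fix $V$ with $|V|\le L$.

**The case $r\le m/2$.** Take $s,\psi,\rho_0$ from Lemma 5, with $\eta$ small in terms of $d,\alpha,R$. For $\epsilon=cL^{-1/m}$ with $c$ small, the sphere contains $3L$ disjoint caps of radius $(2\rho_0+6)\epsilon$. At least $L$ of them avoid $V\cup(-V)$.

In the $i$th such cap, use stereographic coordinates $y$ with origin at its center. The spherical metric is $4\omega^{-2}|dy|^2$, where $\omega=1+|y|^2$. Define

$$s_i=\omega^m s(y/\epsilon),\qquad\psi_i=\omega^{m-1}\psi(y/\epsilon).$$

Both are supported within geodesic distance $6\epsilon$ of the center. The factor $\omega^m$ gives $\int s_i\,d\sigma=0$.

Stereographic projection maps each orbit to a sphere or a hyperplane. The factor $\omega^{m-1}$ makes the orbit integral of $\psi_i$ a positive multiple of the Euclidean integral of $\psi(\cdot/\epsilon)$ over that image.

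Suppose an orbit of $v\in V$ meets the support of $\psi_i$. Its distance from both $v$ and $-v$ is at least $2\rho_0\epsilon$, so its geodesic diameter is at least $4\rho_0\epsilon$. Geodesic distances are at most twice the distances in $y$. The image is therefore a hyperplane or a sphere of radius at least $\rho_0\epsilon$. By Lemma 5,

$$\int h_z\psi_i\ge0\qquad\text{for all }h\in\mathcal C_V\text{ and all }z. \tag{8}$$

Use $q$ of the caps, and put $f=1+\sum_{i\le q}s_i$ and $\Psi=\sum_{i\le q}\psi_i$. For large $L$, $\operatorname{osc}f\le4\eta\le\alpha$. We choose $q$ so that $f\in\mathcal F$.

- If $r<m/2$, disjoint supports give $\|f-1\|_2^2\le Cq\epsilon^m$ and $\|f-1\|_{H^m}^2\le Cq\epsilon^{-m}$. Interpolation gives $\|f-1\|_{H^r}^2\le Cq\epsilon^{m-2r}$. Take $q=\lfloor c'\epsilon^{2r-m}\rfloor$ with $c'$ small. For large $L$, we have $1\le q\le L$.
- If $r=m/2$, take $q=1$. Equivalence of Sobolev norms in a fixed chart gives $\|s_1\|_{H^{m/2}}\le C_d(\eta+\epsilon^{m/2}\|s\|_2)$. The constant $C_d$ does not depend on $s$. This is at most $R$ for small $\eta$ and large $L$.

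In both cases $q\epsilon^m\asymp\epsilon^{2r}$. Changing variables and using property 3 gives

$$\int f\Psi\le-cq\epsilon^m,\qquad\int f\Psi^2\le Cq\epsilon^m,\qquad\|\Psi\|_\infty\le C .$$

Apply (4) with $T=1-\kappa\Psi$, where $\kappa>0$ is a small constant. By (8), $\int h_zT\le1$. Since $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$,

$$\mathrm{KL}(f\|h_z)\ge(c\kappa-C\kappa^2)\,q\epsilon^m\ge c''L^{-2r/m}.$$

Cauchy–Schwarz applied to $\int(h_z-f)\Psi$ gives the same lower order for $\|f-h_z\|_2^2$. The separation from signed sums therefore holds in squared error too.

**The case $r>m/2$.** This is the usual dimension count. Let $k$ be the least degree with $\dim\mathcal H_k>L$, so $k\asymp L^{1/(m-1)}$. Choose $Y\in\mathcal H_k$ that vanishes on $V$ and has $\|Y\|_2=1$. By (F3), $\|Y\|_\infty\le Ck^{(m-1)/2}$. Thus $f=1+ck^{-r}Y$ belongs to $\mathcal F$ and satisfies $|f-1|\le1/2$ when $c$ is small.

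By the Funk–Hecke formula, $S_\theta Y(v)$ is a multiple of $Y(v)$. Hence $\int h_zf=1$ for every $h\in\mathcal C_V$. Inequality (4) with $T=f$ gives

$$\mathrm{KL}(f\|h_z)\ge\int f\log f\ge\tfrac13\|f-1\|_2^2\ge c'L^{-2r/(m-1)} .$$

This completes the proof of Theorem 3. □

### A.9 The Gaussian target

**Proof of Proposition 2.** Put $e=c/\|c\|$. The stated form of $\Sigma$ is equivalent to $G_e$-invariance of the target. In that case $B_{\{e\}}=0$.

Conversely, suppose finite mixtures $h^n$ have $A(h^n)\to0$. By Pinsker's inequality, the joint laws $P_n=P_Zh^n$ converge to $P$ in total variation. Fix a small $\delta>0$. Let $W_n$ be the weight on axes at angle at least $\delta$ from both $e$ and $-e$. Let $K$ be the open cone of half-angle $\delta$ about $e$.

For such an axis $v$, the map $2vv^\top-I\in G_v$ sends $K$ to a disjoint cone. Its component therefore gives $K$ mass at most $1/2$. For every $t$,

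$$W_n\le2P_n(U\notin K\mid Z>t).$$

Let $n\to\infty$ and then $t\to\infty$. Since $P(U\notin K\mid Z>t)\to0$, we obtain $W_n\to0$.

Now take $Q\in G_e$. Each remaining axis is fixed by a conjugate of $Q$ within operator distance $2\delta$ of $Q$. Hence, for continuous compactly supported $g$,

$$\big|\mathbb E_{P_n}[g(Z,QU)-g(Z,U)]\big|\le2\|g\|_\infty W_n+\varpi(\delta),$$

where $\varpi$ is independent of $n$ and $\varpi(\delta)\to0$ as $\delta\to0$. Letting $n\to\infty$ and then $\delta\to0$ shows that $P$ is $G_e$-invariant. □

### A.10 Scope of the results

The lower bounds allow arbitrary invariant components, so they apply to every directional dictionary of the form (1). The upper bounds use components outside the Gaussian and Student grid of C28. None of the results estimates the barrier for the Burgers residuals of Anonymous (2026).

Theorems 1 and 2 allow the directions to depend on the target. Theorem 3 fixes them in advance, and it gives no rate at $\alpha=1$. The variation term in (3) is used only for the upper bound when $r>m/2$. Without it, our proofs place $\mathcal E_L$ between constant multiples of $L^{-2r/(m-1)}$ and $L^{-2r/m}$ in that range.
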